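\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\hg}{\hat g}
\newcommand{\Ke}{K_{\mathrm e}}
\newcommand{\T}{^{\mathsf T}}

\title{A simple proof of the strong approximation behind\\ the Hall--Horowitz confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform Gaussian approximations to regression estimators are usually drawn from the Hungarian construction or from a multivariate coupling inequality. Hall and Horowitz (2013) base their bootstrap confidence bands on a Gaussian approximation with two further complications: the bandwidth depends on the data, and the data are smoothed twice. We give a short proof of their theorem that uses neither tool. The errors are summed over small cells, and each sum is matched to a normal variable by its quantile. The match need only be accurate in mean square, and for that the univariate Berry--Esseen theorem is enough. The argument covers every dimension and every odd polynomial degree, under weaker conditions on the kernel and the errors. We also correct an exponent and a kernel in the printed statement, and make explicit two rate conditions without which its second half is false.
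\end{abstract}

\section{Introduction}

\subsection{Motivation}
When a regression mean is estimated with a bandwidth of optimal order, the residual bootstrap reproduces the spread of the estimator but not its bias. Theorem~4.1 of Hall and Horowitz (2013), a paper we refer to as HH, makes this precise. The bootstrap estimator of bias equals the true bias plus a rapidly oscillating Gaussian process of the same size, and the centred bootstrap distribution is asymptotically normal. Both approximations are uniform over a region of $\R^r$, with errors that are polynomially small on the relevant scale.

The theorem does not specify the power of $n$ in these errors. Our purpose is to show that, for this reason, it can be proved from first principles.

\subsection{Features of the proof, and competing arguments}
We quote the Berry--Esseen theorem, Kolmogorov's continuity theorem and a law of large numbers. No strong approximation is quoted, and no result of HH is used. There is no dyadic scheme, no Skorokhod embedding, no analysis of double sums and no expansion in the bandwidth.

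HH require the kernel to have many derivatives and the errors many moments, the numbers depending on the accuracy of the bandwidth selector. For local polynomials of degree $2k-1$ we need only a Lipschitz kernel and more than $2+r/(2k)$ moments, however small the polynomial rate of the selector. The proof of HH is in a supplement that we have not seen, so our comparison with it is confined to these hypotheses. One could also start from the general couplings listed in Section~\ref{lit}. They aim at good rates, which we do not, but their proofs are much longer than ours, and the bandwidth and the second smoothing would remain to be treated.

Read literally, the printed theorem is false in some cases. Section~\ref{remarks} describes the repairs, and Appendix~\ref{appB} gives a counterexample for each.

\subsection{Intuition}
Divide the design space into cells that hold about $n^a$ points each, where $a>0$ is small, and replace the sum of the errors in each cell by a normal variable. It is tempting to demand that all these replacements be accurate at once, which calls for delicate tail estimates. However, a kernel window contains many cells, their coupling errors are independent with zero mean, and no single cell carries appreciable weight. A few bad matches therefore do no harm. If the matches are good in mean square, then the total error obeys an exponential bound. That bound survives a union over a fine grid of locations and bandwidths, which disposes of the dependence of the bandwidth on the data.

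The bootstrap applies the smoother a second time. We do this after the Gaussian approximation has been made. The second smoothing is then a Riemann sum along a continuous sample path, and needs no further probability.

\subsection{Literature review}\label{lit}
Quantile transformation of block sums goes back at least to Cs\"org\H{o} and R\'ev\'esz (1975). In nonparametric regression, Neumann and Polzehl (1998) and Neumann and Kreiss (1998) coupled sums of errors over small intervals with their wild bootstrap counterparts. These are the closest antecedents of our construction. What we add is the reduction of the HH theorem to a crude mean-square bound at a single scale, together with the pathwise treatment of the second smoothing.

Rio (1994) and Cattaneo and Yu (2024) combine piecewise constant approximation and Bernstein's inequality with the dyadic method of Koml\'os, Major and Tusn\'ady (1975). Cattaneo and Yu obtain explicit rates for local polynomial estimators. Cattaneo, Masini and Underwood (2022, 2026) use Yurinskii's coupling instead. With two moments matched, the local polynomial application in their later paper requires $nh^{3r}\to\infty$, where $h$ is the bandwidth, and this fails here if $r\ge2k$. Cavaliere et al.\ (2025) study the bootstrap bias at a fixed point.

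Our other ingredients are also familiar. Lemma~\ref{sum} is a simple case of the truncation argument of Fuk and Nagaev (1971), and Rio (2009) gives much sharper mean-square couplings than Lemma~\ref{quantile} provides. For equivalent kernels see Ruppert and Wand (1994), and for uniformity in the bandwidth see Dony, Einmahl and Mason (2006). Comparing residuals with errors in mean square follows Freedman (1981).

\section{Methodology}

\subsection{Model and estimator}
The data $\cZ=\{(X_i,Y_i):1\le i\le n\}$ satisfy $Y_i=g(X_i)+\ep_i$, with design $\cX=(X_1,\dots,X_n)$ in $\R^r$. Fix $k\ge1$, and let $p(u)$ be the vector of monomials in $u\in\R^r$ of degree at most $2k-1$. For a kernel $K$ and a bandwidth $h$, write $u_i=(X_i-x)/h$ and
\[
H(x)=\frac1{nh^r}\sum_iK(u_i)p(u_i)p(u_i)\T,\qquad K_x(u)=p(0)\T H(x)^{-1}p(u)K(u).
\]
The local polynomial estimator is
\begin{equation}
\hg(x)=\sum_iw_i(x)Y_i,\qquad w_i(x)=(nh^r)^{-1}K_x(u_i).
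\end{equation}
Since $\sum_iw_i(x)p(u_i)=p(0)$, it reproduces polynomials of degree at most $2k-1$. Where $H(x)$ is singular, any finite weights may be used.

\subsection{The bootstrap}
Let $\hat\ep_1,\dots,\hat\ep_n$ be the residuals $Y_i-\hg(X_i)$, centred at their mean, and draw $\ep_1^*,\dots,\ep_n^*$ from them with replacement. The design and the bandwidth are kept fixed, so that
\begin{equation}\label{boot}
\hg^*(x)=\sum_iw_i(x)\{\hg(X_i)+\ep_i^*\},\qquad E\{\hg^*(x)\mid\cZ\}=\sum_iw_i(x)\hg(X_i).
\end{equation}
We measure the accuracy of the residuals by $d_n=\{n^{-1}\sum_i(\hat\ep_i-\ep_i)^2\}^{1/2}$.

\section{Theoretical properties}

\subsection{Assumptions and main result}
Call a quantity \emph{negligible} if it is $O_p(n^{-c})$ for some $c>0$. Let $\cR$ be a closed, nondegenerate rectangular prism in $\R^r$, and let $h_1=C_1n^{-1/(r+4k)}$ with $C_1>0$. Our conditions are:
\begin{equation}\label{ass}
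\parbox{0.86\textwidth}{(a) the $X_i$ and $\ep_i$ are all independent, the $X_i$ have a common bounded density $f$, and the $\ep_i$ are copies of a variable $\ep$ with mean zero, variance $\sigma^2>0$ and $E|\ep|^q<\infty$ for some $q>2+r/(2k)$; (b) on an open set containing $\cR$, $f$ is H\"older continuous and bounded away from zero, and $g$ has $2k$ H\"older continuous derivatives; (c) $K$ is a spherically symmetric, compactly supported, Lipschitz probability density; (d) $h$ is a function of the data, and $h/h_1-1$ is negligible.}
\end{equation}
These are implied by condition (4.2) of HH. The matrix $\Gamma=\int Kpp\T$ is positive definite. Define the equivalent kernel $\Ke(u)=p(0)\T\Gamma^{-1}p(u)K(u)$, which is even and equals $K$ when $k=1$, and put
\[
M=\Ke*\Ke-\Ke,\qquad D_1=\int\Ke^2,\qquad
\nabla g(x)=\sum_{|\alpha|=2k}\frac{\partial^\alpha g(x)}{\alpha!}\int u^\alpha\Ke(u)\,du.
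\]
As in HH, $\nabla$ denotes the bias operator rather than the gradient.

\begin{theorem}\label{main}
Assume \eqref{ass}. Then the following hold for some $c>0$.

\textup{(i)} For each $n$ there is a stationary Gaussian process $W$, defined on the probability space of the data, with mean zero and $\operatorname{cov}\{W(v),W(v')\}=\sigma^2(M*M)(v-v')$, such that
\begin{multline}\label{one}
P\Bigl[\sup_{x\in\cR}\bigl|E\{\hg^*(x)\mid\cZ\}-\hg(x)-h_1^{2k}\nabla g(x)\\
-\{nh_1^rf(x)\}^{-1/2}W(x/h_1)\bigr|>h_1^{2k}n^{-c}\Bigr]\to0.
\end{multline}

\textup{(ii)} Let $\hat\sigma$ and $\hat f$ be any nonnegative estimators of $\sigma$ and $f$, and put
$\tau_n=|\hat\sigma-\sigma|+\sup_\cR|\hat f-f|+d_n$. Then
\begin{multline}\label{two}
\sup_{x\in\cR}\sup_{z\in\R}\Bigl|P\Bigl[\hg^*(x)-E\{\hg^*(x)\mid\cZ\}\le z\Bigl\{\frac{D_1\hat\sigma^2}{nh^r\hat f(x)}\Bigr\}^{1/2}\Bigm|\cZ\Bigr]-\Phi(z)\Bigr|\\
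=O_p(n^{-c}+\tau_n),
\end{multline}
where $\Phi$ is the standard normal distribution function. In particular, if $\tau_n$ is negligible then, for some $c'>0$, the left-hand side exceeds $n^{-c'}$ with probability tending to zero.
\end{theorem}

The proof occupies Appendix~\ref{appA}.

\subsection{Three remarks on the theorem}\label{remarks}
\begin{remark}[The bias approximation]
Part (i) is result (4.5) of HH, with their constant $D_2$ equal to 1. It needs no additional hypothesis, and for $r=k=1$ the two formulae are identical. In general there are two corrections. HH print the tolerance with $h_1^{2r}$ in place of $h_1^{2k}$, which is the size of the terms being approximated. They also form $M$ from $K$ rather than $\Ke$. If $r<k$ the printed assertion follows from \eqref{one}, because either Gaussian term is then smaller than the printed tolerance. If $r>k$ or $r=k\ge2$ it can fail; see Appendix~\ref{counter}.
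\end{remark}

\begin{remark}[The normal approximation]
The last sentence of part (ii) is result (4.6) of HH. Their condition (4.3) makes $\hat\sigma-\sigma$ negligible. However, they impose no rate on $\hat f$, and no condition on $g$ away from $\cR$, although residuals from the whole design are resampled. Either omission makes their (4.6) false as printed, so neither of the last two terms of $\tau_n$ can be dropped from \eqref{two}. Examples are in Appendix~\ref{counter}.
\end{remark}

\begin{remark}[Size of $\tau_n$]\label{size}
Both of those terms are negligible in the standard setting. For the density estimator $(nh^r)^{-1}\sum_iK(u_i)$ this is a case of \eqref{quad} below. For $d_n$ it suffices that the design be supported on a compact convex set on which $f$ is bounded away from zero and $g$ is H\"older continuous, as in the simulations of HH. See Appendix~\ref{resid}.
\end{remark}

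\appendix
\section{Proof of Theorem~\ref{main}}\label{appA}

\subsection{Notation and classical tools}
By rescaling we take $\sigma=1$. Positive constants $c$ and $C$ may change from line to line, and events whose probability tends to zero are ignored. We write $A\approx A'$ if the supremum of $|A-A'|$ over all free arguments is negligible. Put $N=nh_1^r$, so that $N^{-1/2}\asymp h_1^{2k}$. Fix an interval $\cH=\{t:|t/h_1-1|\le n^{-c}\}$ with $P(h\in\cH)\to1$. Fix closed prisms $\cR\subset\cR_1\subset\cR_2$, each interior to the next, inside the open set in \eqref{ass}(b).

Let $\cU$ be a closed ball containing the support of $K$, and let $\|\chi\|$ be the sum of the supremum of $|\chi|$ and the $\frac12$-H\"older constant of $\chi$, both taken on $\cU$. A \emph{test function} is a continuous function on $\R^r$ that vanishes outside $\cU$ and has finite norm.

The Berry--Esseen theorem, in the form given for example by Chen and Shao (2001), states that independent zero-mean variables with $\sum_iE\xi_i^2=1$ satisfy
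\begin{equation}\label{BE}
\sup_z\Bigl|P\Bigl(\sum_i\xi_i\le z\Bigr)-\Phi(z)\Bigr|\le C\sum_iE\{\xi_i^2\min(1,|\xi_i|)\}.
\end{equation}
We shall use it with the function $\Lambda_s(y)=y^2\min(1,s^{-1/2}|y|)$. Since $q>2$, we have $E\Lambda_s(\ep)\le Cs^{-c}$ for $s\ge1$.

Kolmogorov's theorem (Revuz and Yor, 1999, Theorem I.2.1) implies that a zero-mean Gaussian process with $E\{V(v)-V(v')\}^2\le C|v-v'|^2$ has a continuous version whose supremum and $\frac12$-H\"older constant on a fixed cube have all moments finite. A \emph{white noise} $B$ is a zero-mean Gaussian process indexed by $L_2(\R^r)$ whose covariance is the inner product. For a Lipschitz test function $\psi$, the theorem applies to the stationary process $V_\psi(v)=B\{\psi(\cdot-v)\}$. Markov's inequality and a union bound over $O(n)$ overlapping cubes then show that
\begin{equation}\label{path}
\parbox{0.8\textwidth}{on $h_1^{-1}\cR_2$, the supremum of $|V_\psi|$ and the $\frac12$-H\"older constant of $V_\psi$ are $O_p(n^\eta)$ for every $\eta>0$.}
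\end{equation}
A factor of this size leaves a negligible quantity negligible.

\subsection{Two lemmas}
\begin{lemma}\label{sum}
For each $\theta$ in a nonrandom set of size $O(n^C)$, let $\xi_1(\theta),\xi_2(\theta),\dots$ be finitely many independent zero-mean variables. If $\sum_jE\xi_j(\theta)^2\approx0$ and $\max_j|\xi_j(\theta)|\approx0$, then $\sum_j\xi_j(\theta)\approx0$. The same is true if independence and expectations are conditional on $\cX$.
\end{lemma}

\begin{proof}
Choose $b=n^{-c}$ so that, with probability tending to one, $\sum_jE\xi_j^2\le b^2$ and $\max_j|\xi_j|\le b$ for all $\theta$. For every real $y$ we have $e^yI(y\le1)\le1+y+y^2$. Hence, when the variance bound holds,
\[
E\Bigl\{\exp\Bigl(\pm\sum_j\xi_j/b\Bigr)I\bigl(\max_j|\xi_j|\le b\bigr)\Bigr\}\le\prod_j(1+E\xi_j^2/b^2)\le e.
\]
Thus $P(|\sum_j\xi_j|>bs,\ \max_j|\xi_j|\le b)\le2e^{1-s}$. Take $s=(C+1)\log n$ and add over $\theta$. The conditional case is identical.
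\end{proof}

\begin{lemma}\label{quantile}
Let $F$ be a distribution function with mean zero and variance one, and put $\rho=\sup|F-\Phi|$. If $Z$ is standard normal and $T=F^{-1}\{\Phi(Z)\}$, then $E(T-Z)^2\le C\rho^{1/4}$.
\end{lemma}

\begin{proof}
Put $D=Z-T$. Then $E|D|$ is the area between the graphs of $F$ and $\Phi$, which by Chebyshev's inequality is at most $\int\min(\rho,z^{-2})\,dz=4\rho^{1/2}$. Since $ET^2=EZ^2$, H\"older's inequality gives
\[
ED^2=2E(ZD)\le2\bigl(E|Z|^3\,E|D|\,ED^2\bigr)^{1/3}.
\]
Therefore $(ED^2)^2\le CE|D|\le C\rho^{1/2}$.
\end{proof}

\subsection{Proof of part (i)}
In steps 1--4, $x$ ranges over $\cR_1$.

\subsubsection*{Step 1. Cells and Riemann sums}
The condition on $q$ says that $n^{1/q}N^{-1/2}$ is negligible. Take $m=n^a$, with $a>0$ so small that
\begin{equation}\label{m}
mn^{1/q}N^{-1/2}\approx0,
\end{equation}
and put $\delta=(m/N)^{1/r}\approx0$. Partition $\R^r$ into cubes of edge $\delta h_1$, and so of volume $m/n$. The \emph{cells} $Q_j$ are the cubes that lie in $\cR_2$. Let $x_j$ be the centre of $Q_j$, let $I_j=\{i:X_i\in Q_j\}$, and put $m_j=|I_j|$. Call a cell \emph{near} $x$ if it meets $x+t\,\cU$ for some $t\in\cH$. There are $O(\delta^{-r})$ such cells, and for large $n$ they cover all these windows.

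The variables $m^{-1}\{I(X_i\in Q_j)-P(X_i\in Q_j)\}$, $1\le i\le n$, are bounded by $1/m$ and have total variance $O(1/m)$. By Lemma~\ref{sum} and the H\"older continuity of $f$,
\begin{equation}\label{count}
m_j/m\approx f(x_j),\quad\text{and hence}\quad m_j/m\approx f(x)\ \text{ for $Q_j$ near $x$}.
\end{equation}
In particular $cm\le m_j\le Cm$ for all $j$. It follows that there is a single negligible $\rho_n$ such that, for all $x$ and all test functions $\psi$,
\begin{equation}\label{quad}
\Bigl|\frac1{nh^r}\sum_i\psi(u_i)-f(x)\int\psi\Bigr|\le\rho_n\|\psi\|.
\end{equation}
Indeed, a cell near $x$ contributes $(nh^r)^{-1}m_j[\psi\{(x_j-x)/h\}+O(\delta^{1/2}\|\psi\|)]$ to the first term. Its contribution to the second term, written as $f(x)h^{-r}\int\psi\{(y-x)/h\}\,dy$, has the same form with $mf(x)$ in place of $m_j$. Now add over the $O(N/m)$ cells. Since \eqref{quad} holds for all $\psi$ at once, it may be used with random $\psi$.

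\subsubsection*{Step 2. Constructing the white noise}
Until step 6 we allow ourselves uniform variables $U_j$ on $(0,1)$ and a white noise $B'$, independent of each other and of the data. Let $T_j=m_j^{-1/2}\sum_{i\in I_j}\ep_i$, with $T_j=0$ for an empty cell, and let $F_j$ be its distribution function given $\cX$. Define $Z_j$ by
\[
\Phi(Z_j)=(1-U_j)F_j(T_j-)+U_jF_j(T_j).
\]
Given $\cX$, the $Z_j$ are independent standard normal variables, and $T_j=F_j^{-1}\{\Phi(Z_j)\}$. By \eqref{BE}, $\sup|F_j-\Phi|\le CE\Lambda_{cm}(\ep)\approx0$. Lemma~\ref{quantile} now gives
\begin{equation}\label{ms}
E\{(T_j-Z_j)^2\mid\cX\}\approx0.
\end{equation}
Let $e_j$ be $\delta^{-r/2}$ times the indicator function of $h_1^{-1}Q_j$. These functions are orthonormal, so a white noise is defined by
\begin{equation}\label{noise}
B(\phi)=\sum_jb_jZ_j+B'\Bigl(\phi-\sum_jb_je_j\Bigr),\qquad b_j=\int\phi\,e_j.
\end{equation}

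\subsubsection*{Step 3. Approximating kernel sums}
We claim that, for each Lipschitz test function $\psi$,
\begin{equation}\label{key}
\{Nf(x)\}^{-1/2}\sum_i\psi\Bigl(\frac{X_i-x}t\Bigr)\ep_i\approx V_\psi(x/h_1),\qquad(x,t)\in\cR_1\times\cH.
\end{equation}
By \eqref{path}, and because $\sum_i|\ep_i|=O_p(n)$, the difference of the two sides is H\"older continuous in $(x,t)$ with a fixed exponent and a constant $O_p(n^C)$. It is therefore enough to prove \eqref{key} on a sufficiently fine nonrandom grid of polynomial size.

For a grid point $(x,t)$, let $a_i$ be the coefficient of $\ep_i$ in \eqref{key}, and take $\phi=\psi(\cdot-x/h_1)$ in \eqref{noise}. The term in $B'$ is normal with variance $O(\delta^2)$, so its maximum over the grid is $O_p\{\delta(\log n)^{1/2}\}$. The rest of the difference is the sum, over cells near $x$, of
\[
\xi_j=\sum_{i\in I_j}a_i\ep_i-b_jZ_j=\sum_{i\in I_j}(a_i-m_j^{-1/2}b_j)\ep_i+b_j(T_j-Z_j).
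\]
Given $\cX$, these variables are independent with zero mean. We check the two conditions of Lemma~\ref{sum}.

First, $|a_i|\le CN^{-1/2}$, $|b_j|\le C\delta^{r/2}=C(m/N)^{1/2}$ and $\max|\ep_i|+\max|Z_j|=O_p(n^{1/q})$. The first expression for $\xi_j$ and \eqref{m} give $\max_j|\xi_j|\approx0$.

Secondly, for $i\in I_j$ we have, by \eqref{count},
\[
\delta^{-r/2}m_j^{1/2}a_i=\Bigl\{\frac{m_j}{mf(x)}\Bigr\}^{1/2}\psi\Bigl(\frac{X_i-x}t\Bigr)\approx\psi\Bigl(\frac{x_j-x}{h_1}\Bigr)\approx\delta^{-r/2}b_j.
\]
The second expression for $\xi_j$ and \eqref{ms} give
\[
\delta^{-r}E(\xi_j^2\mid\cX)\le2\delta^{-r}\max_{i\in I_j}(m_j^{1/2}a_i-b_j)^2+CE\{(T_j-Z_j)^2\mid\cX\}\approx0.
\]
There are $O(\delta^{-r})$ terms, so $\sum_jE(\xi_j^2\mid\cX)\approx0$. This proves \eqref{key}. As it is uniform in $t$, we may put $t=h$.

\subsubsection*{Step 4. Smoothing once}
By \eqref{quad}, $H(x)\approx f(x)\Gamma$. Hence $H(x)^{-1}\approx f(x)^{-1}\Gamma^{-1}$ and $\|K_x-\Ke/f(x)\|\approx0$. In particular $\max_i|w_i(x)|\le C/N$. Applying \eqref{quad} to $|K_x|$, $K_x^2$ and $K_x\chi$, we obtain
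\begin{gather}
\sum_i|w_i(x)|\le C,\qquad nh^r\sum_iw_i(x)^2\approx D_1/f(x),\label{w}\\
\Bigl|\sum_iw_i(x)\chi(u_i)-\int\Ke\chi\Bigr|\le\rho_n'\|\chi\|\quad\text{for all $x$ and $\chi$},\label{smooth}
\end{gather}
where $\rho_n'$ is negligible.

Write $\hg=g+\beta+\nu$, where $\beta(x)=\sum_iw_i(x)g(X_i)-g(x)$ and $\nu(x)=\sum_iw_i(x)\ep_i$. With $V=V_{\Ke}$,
\begin{equation}\label{once}
h_1^{-2k}\beta(x)\approx\nabla g(x),\qquad N^{1/2}\nu(x)\approx f(x)^{-1/2}V(x/h_1).
\end{equation}
For the first relation, expand $g(x+hu_i)$ about $x$. The terms of degree less than $2k$ reproduce $g(x)$, those of degree $2k$ are evaluated by \eqref{smooth}, and the remainder contributes $O(h^{2k+c})$ by \eqref{w}. For the second, write
\[
N^{1/2}\nu(x)=(h_1/h)^r\,p(0)\T H(x)^{-1}N^{-1/2}\sum_ip(u_i)K(u_i)\ep_i,
\]
apply \eqref{key} to each component of $pK$, and use \eqref{path} and the linearity of $B$.

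\subsubsection*{Step 5. Smoothing twice}
Now let $x\in\cR$. By \eqref{boot},
\begin{equation}\label{twice}
E\{\hg^*(x)\mid\cZ\}-\hg(x)=\sum_iw_i(x)\beta(X_i)+\sum_iw_i(x)\nu(X_i)-\nu(x).
\end{equation}
The weights add to one, their absolute values have a bounded sum, and they vanish unless $X_i$ is within $Ch_1$ of $x$, and so in $\cR_1$. We may therefore substitute \eqref{once}. Since $\nabla g$ is H\"older continuous, $h_1^{-2k}\sum_iw_i(x)\beta(X_i)\approx\nabla g(x)$. Since $X_i/h_1=x/h_1+(h/h_1)u_i$, \eqref{path} gives
\[
\{Nf(x)\}^{1/2}\sum_iw_i(x)\nu(X_i)\approx\sum_iw_i(x)V(x/h_1+u_i)\approx\int\Ke(u)V(x/h_1+u)\,du,
\]
where the last step is \eqref{smooth} with $\chi=V(x/h_1+\cdot)$. Thus \eqref{twice} yields \eqref{one}, with
\[
W(v)=\int\Ke(u)V(v+u)\,du-V(v)=B\{M(\cdot-v)\}.
\]
The second equality holds because Riemann sums for the integral converge both pathwise and in mean square. As $M$ is even, $W$ has covariance function $M*M$.

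\subsubsection*{Step 6. Removing the auxiliary variables}
This step is needed only if the probability space may not be enlarged. We have shown that $A(x)\approx W(x/h_1)$, where
\[
A(x)=\{Nf(x)\}^{1/2}\bigl[E\{\hg^*(x)\mid\cZ\}-\hg(x)-h_1^{2k}\nabla g(x)\bigr].
\]
Set $A=0$ if $H$ is singular somewhere on $\cR$. Then $A$ is a function of $\cZ$ with values in the separable space $C(\cR)$, so it can be rounded to a countably valued $A'$ with $\sup|A-A'|\le1/n$. Given $A'$, the first coordinate of $X_1$ has a continuous distribution. Its conditional probability integral transform is therefore uniform and independent of $A'$. Use this variable to generate $W'$ from the conditional law of $W$ given $A'$. Then $W'$ is a function of $\cZ$, and $(A',W')$ has the law of $(A',W)$, so \eqref{one} holds for $W'$. \qed

\subsection{Proof of part (ii)}
The left-hand side of \eqref{two} is at most 1, so we may work on the event that $\tau_n$ is less than a small constant. The Marcinkiewicz--Zygmund law states that a mean of $n$ independent copies of a variable with a finite moment of order $\gamma\in(1,2)$ differs from its expectation by $o_p(n^{1/\gamma-1})$. Hence $n^{-1}\sum_i\ep_i^2\approx1$. By the triangle inequality, $\tilde\sigma=(n^{-1}\sum_i\hat\ep_i^2)^{1/2}$ satisfies $|\tilde\sigma-1|\le d_n+n^{-c}$.

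Given $\cZ$, the centred estimator is $\sum_iw_i(x)\ep_i^*$, a sum of independent zero-mean terms with total variance $s(x)^2=\tilde\sigma^2\sum_iw_i(x)^2$. By step 4, $|w_i(x)|/s(x)\le CN^{-1/2}$. Also $\Lambda_N(y+y')\le8\Lambda_N(y)+8y'^2$. So \eqref{BE} gives, for all $x\in\cR$,
\[
\sup_z\Bigl|P\Bigl\{\sum_iw_i(x)\ep_i^*\le zs(x)\Bigm|\cZ\Bigr\}-\Phi(z)\Bigr|
\le\frac Cn\sum_i\Lambda_N(\hat\ep_i)\le\frac Cn\sum_i\Lambda_N(\ep_i)+Cd_n^2.
\]
The last average has mean $O(N^{-c})$, and so is negligible. Finally, by \eqref{w}, the ratio of the standard deviation used in \eqref{two} to $s(x)$ is $1+O_p(n^{-c}+\tau_n)$, uniformly in $x$. Since $\sup_z|\Phi(\lambda z)-\Phi(z)|\le C|\lambda-1|$ for $\lambda\ge0$, \eqref{two} follows. \qed

\section{Details for Section~\ref{remarks}}\label{appB}
Nothing in this appendix is used in the proof of Theorem~\ref{main}.

\subsection{Accuracy of the residuals}\label{resid}
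Let $\cS$ be the convex support described in Remark~\ref{size}. For a nonrandom bandwidth $t\in\cH$, consider the entries of $H(x)-EH(x)$ and of $(nt^r)^{-1}\sum_ip(u_i)K(u_i)\ep_i$. Each is a sum with variance $O(1/N)$ whose terms are uniformly $O_p(n^{1/q}/N)$. Lemma~\ref{sum} and a grid, as in step 3, show that they are negligible uniformly on $\cS\times\cH$.

Each $x\in\cS$ is the vertex of a cone in $\cS$ of fixed height and aperture. As $K$ is spherically symmetric, the integral of $Kpp\T$ over an infinite cone of that aperture is positive definite, and it is continuous in the direction of the axis. Hence the eigenvalues of $EH(x)=\int K(u)p(u)p(u)\T f(x+tu)\,du$ are bounded away from zero. It follows that, on $\cS$, $\nu\approx0$ and $\sum_i|w_i|\le C$. Since the weights add to one and $g$ is H\"older continuous, $\beta\approx0$ as well. Therefore $d_n\le|n^{-1}\sum_i\ep_i|+2\sup_\cS|\hg-g|\approx0$.

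\subsection{Counterexamples to the printed statement}\label{counter}
Throughout, the design is uniform on $(0,1)^r$, $\cR=[\frac12,\frac34]^r$, the errors are random signs and $K$ is infinitely differentiable. Unless stated otherwise, $g=0$, $h=h_1$, $\hat f=1$, and the variance estimator and its bootstrap version both equal 1. Conditions (4.2) and (4.3) of HH hold in each example.

\emph{The exponent.} Take $r=2$, $k=1$, $g(x)=|x|^2$ and $h=h_1(1+n^{-\gamma})$ with $\gamma>0$. Then $\nabla g$ is a constant $\kappa>0$. The covariance of $W$ has compact support, so the average of $W(x/h_1)$ over $\cR$ is $O_p(h_1)$. With the printed tolerance, the average bootstrap bias over $\cR$ would be $h_1^2\{\kappa+O_p(h_1)\}$. But Appendix~\ref{appA} uses only the order of magnitude of the nonrandom sequence $h_1$, and so applies with $h$ in its place. It shows that the average is $h^2\{\kappa+O_p(n^{-c})\}$, with $c$ not depending on $\gamma$. For small $\gamma$ these statements are incompatible.

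\emph{The kernel.} Take $r=k\ge2$. The printed assertion and \eqref{one} each determine the limiting joint law of the standardised bootstrap bias at $x$ and $x+h_1v$, for every $v$. Their covariance functions would therefore be proportional. But the Fourier transform of $M*M$ vanishes at the origin to order exactly 4 if $M$ is formed from $K$, and to order at least $4k$ if it is formed from $\Ke$.

\emph{The density estimator.} Take $r=k=1$ and $\hat f=1+1/\log n$. By Appendix~\ref{resid} and part (ii), applied with the true density, the conditional probability in \eqref{two} differs negligibly from $\Phi(z\hat f^{-1/2})$. The left-hand side of \eqref{two} is thus of exact order $1/\log n$.

\emph{The residuals.} Take $r=k=1$ and $g(x)=x^{-10}$, and note that $N\asymp h^{-4}$. The bounds on $H$ and $\nu$ in Appendix~\ref{resid} do not involve $g$. On $[h^{1/2},2h^{1/2}]$ they give $w_i=\{1+o_p(1)\}N^{-1}K(u_i)$. Since $g''\ge ch^{-6}$ on the corresponding windows, $\hg-g\ge cN$ there. So a proportion of order $h^{1/2}$ of the residuals lie at distance at least $cN$ from all those arising in $\cR$, which make up about a quarter of the sample.

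For $x\in\cR$, at least $cN$ weights exceed $c/N$. Hence, for some fixed $\ell>0$, each of the corresponding terms $w_i(x)\ep_i^*$ misses any given interval of length $\ell$ with conditional probability at least $ch^{1/2}$. The Kolmogorov--Rogozin inequality (Rogozin, 1961) states that if $J$ terms of an independent sum each miss every interval of length $\ell$ with probability at least $\omega$, then the sum lies in any such interval with probability at most $C(J\omega)^{-1/2}$. Thus $P\{|\sum_iw_i(x)\ep_i^*|\le\ell/2\mid\cZ\}\to0$ in probability, whereas (4.6) of HH would make the limit 1.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.
\item Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
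\item Cattaneo, M. D. and Yu, R. R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.
\item Cavaliere, G., Gon\c{c}alves, S., Nielsen, M. \O. and Zanelli, E. (2025). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.
\item Chen, L. H. Y. and Shao, Q.-M. (2001). A non-uniform Berry--Esseen bound via Stein's method. \emph{Probab. Theory Related Fields} \textbf{120} 236--254.
\item Cs\"org\H{o}, M. and R\'ev\'esz, P. (1975). A new method to prove Strassen type laws of invariance principle. I. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{31} 255--259.
\item Dony, J., Einmahl, U. and Mason, D. M. (2006). Uniform in bandwidth consistency of local polynomial regression function estimators. arXiv:math/0601548.
\item Freedman, D. A. (1981). Bootstrapping regression models. \emph{Ann. Statist.} \textbf{9} 1218--1228.
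\item Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} \textbf{16} 643--660.
\item Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Ann. Statist.} \textbf{41} 1892--1921. arXiv:1309.4864.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{32} 111--131.
\item Neumann, M. H. and Kreiss, J.-P. (1998). Regression-type inference in nonparametric autoregression. \emph{Ann. Statist.} \textbf{26} 1570--1613.
\item Neumann, M. H. and Polzehl, J. (1998). Simultaneous bootstrap confidence bands in nonparametric regression. \emph{J. Nonparametr. Stat.} \textbf{9} 307--333.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, Berlin.
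\item Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} \textbf{98} 21--45.
\item Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{45} 802--817.
\item Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.} \textbf{6} 94--97.
\item Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. \emph{Ann. Statist.} \textbf{22} 1346--1370.
\end{list}
\endgroup

\end{document}
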